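# On the Price of Convergence in Graph Matching: Constrained Gradient Assignment Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterating the Hungarian method on a graph matching objective can end in a cycle of length two. Tian et al. force a fixed point by adding $\lambda I$ to the affinity matrix, but a large $\lambda$ makes every permutation a fixed point. We determine how much shift convergence requires. For $n$ nodes and symmetric affinities in $[0,1]$, the worst-case answer is $\Theta(\sqrt n)$. A truncated iteration attains it within $n/2+1$ Hungarian calls, whereas the original method can need a shift of $n-1$. We then drop symmetry. For any affinity matrix, every continuous fixed point has a discrete counterpart with shift and score error $O(n^{3/4}\log^{1/4}n)$, and this order is optimal. For monotone affinities the optimal exponent of the shift is $2/3$. Even arbitrary Lipschitz scores admit a fixed point with sublinear shift. In economic terms, a vanishing relative cost of relocation restores the price equilibrium that Koopmans and Beckmann found to be missing in quadratic assignment.

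## 1 Introduction and Problem Formulation

Graph matching seeks a correspondence between two sets of $n$ nodes that preserves pairwise relations. Call a candidate match $(i,a)$ a *cell*, put $N=n^2$, and let $M\in[0,1]^{N\times N}$ hold the affinities between cells. Write $\mathcal P$ for the vectorized permutation matrices and $\mathcal D$ for their convex hull. The problem is

$$\max_{x\in\mathcal P} f(x),\qquad f(x)=x^TMx. \tag{1}$$

Let $H_d(c)$ denote any maximizer of $c^Ty$ over $\mathcal P$, as computed by the Hungarian method. For symmetric $M$ without ties, Tian et al. [1] show that $x\mapsto H_d(Mx)$ ends in a cycle of length at most two. Their Constrained Gradient Assignment (CGA) replaces $M$ by $M+\lambda I$ and raises $\lambda$ until the cycle disappears.

Their proof waits for positive definiteness, which they ensure at $\lambda=n^2$. Yet the entries of $Mx$ lie in $[0,n]$, so every permutation is a fixed point once $\lambda>n$. Convergence is informative only if it can be obtained with a much smaller shift.

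To make this precise, put $d(X,Y)=\|X-Y\|_1/2$. On $\mathcal P$ this counts the rows assigned differently. For $x\in\mathcal P$ and $X,Y\in\mathcal D$,

$$d(x,Y)=n-x^TY,\qquad \|M(X-Y)\|_\infty\le d(X,Y). \tag{2}$$

We call $x\in\mathcal P$ *$\lambda$-optimal* for a score vector $c$ if

$$c^T(y-x)\le\lambda\, d(x,y)\quad\text{for all }y\in\mathcal P. \tag{3}$$

The left side is the *gain* of the move to $y$. We call $x$ *$\lambda$-fixed* if it is $\lambda$-optimal for $Mx$. This says exactly that $x$ maximizes $y^T(M+\lambda I)x$ over $y\in\mathcal P$. For any larger shift it is the unique maximizer, so no assumption on ties is needed.

By linear programming duality, (3) holds exactly when there are prices $\pi_a$ with
$$c_{ia}-\pi_a\le c_{i,x(i)}-\pi_{x(i)}+\lambda\quad\text{for all }i,a.$$
Thus $\lambda$ is also a relocation cost at which no agent wishes to move, taking prices and the others' positions as given.

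We write $\mathrm{gap}_c(X)=\max_{y\in\mathcal P}c^T(y-X)$. Throughout, $n\ge2$, and $C,\kappa>0$ are absolute constants that may change between occurrences.

## 2 Algorithm and Theories

We begin with three elementary facts.

**Lemma 1.** *Let $q,x,z\in\mathcal P$.*

1. *The point $y=H_d(c+\lambda q)$ is $\lambda$-optimal for $c$, and $\lambda d(y,q)\le c^T(y-q)\le\mathrm{gap}_c(q)$.*
2. *A $\lambda$-optimal point for $c$ is $(\lambda+2\|c-c'\|_\infty)$-optimal for $c'$.*
3. *If $M$ is symmetric, then $f(z)-f(x)\ge2\big[(z-x)^TMx-d(x,z)^2\big]$.*

*Proof:* For $u\in\mathcal P$, optimality of $y$ gives $c^T(u-y)\le\lambda q^T(y-u)\le\lambda d(y,u)$. Taking $u=q$ in the first inequality completes part 1. Part 2 is Hölder's inequality. For part 3, the vector $z-x$ has $d=d(x,z)$ entries of each sign, so $(z-x)^TM(z-x)\ge-2d^2$. □

Long alternating cycles are what make a shift necessary. A *ring* consists of $L$ rows and $L$ columns indexed by $\mathbb Z_L$, with *left* cells $(i,i)$ and *right* cells $(i,i+1)$. A ring row using neither is *stray*. An arc of rows is *pure* if it is all left or all right. In a permutation, a right row cannot be followed by a left row. Hence:

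**(R)** With no stray row, the whole ring is pure. With $\gamma$ stray rows, at most $2\gamma$ members of any family of disjoint arcs are impure.

**Theorem 1.** *For symmetric $M$, every maximizer of (1) is $(2\sqrt n+4)$-fixed. For each $n\ge9$ there are symmetric instances in which*

1. *no maximizer is $\lambda$-fixed for $\lambda<2\sqrt n-4$;*
2. *no permutation is $\lambda$-fixed for $\lambda<\sqrt{2n}-5$.*

*Proof:* Let $x$ maximize $f$ and put $c=Mx$. Gains and distances add over disjoint cycles. It therefore suffices to check (3) when $y$ differs from $x$ on one cycle $i_1,\dots,i_L$, with $y(i_t)=x(i_{t+1})$. Let $g$ be its gain per row and put $\ell=\lceil\sqrt{n+1}\rceil$.

If $L\le\ell+1$, Lemma 1(3) gives $g\le\ell+1$. Otherwise some $\ell$ consecutive rows gain at least $\ell g$ in total. Move them as in $y$, and give the next row the column vacated by the first. This changes $\ell+1$ rows and gains at least $\ell g-n$. Lemma 1(3) now gives
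$$g\le\frac{(\ell+1)^2+n}{\ell}\le2\sqrt{n+1}+3\le2\sqrt n+4.$$

For the lower bounds, take a ring of length $L$ and $m=n-L$ further rows and columns. Put affinity 1 between each left cell and each right cell. Also put affinity 1 between each left or right cell and each cell of a further row. All other affinities are 0.

Suppose $x$ has $\alpha$ left, $\beta$ right and $\gamma$ stray rows. Then $Mx$ equals $m+\beta$ on left cells, $m+\alpha$ on right cells, and 0 elsewhere in the ring rows. It is constant on the further rows.

If $\gamma=0$, reversing the choice on the whole ring gains $L$ per row. If $\gamma\ge1$, consider the two moves that make the ring all left and all right. Each needs to displace at most $\gamma$ further rows, so their distances sum to at most $L+3\gamma$. Their gains sum to
$$\gamma(2m+\alpha+\beta)+(\alpha-\beta)^2\ge2\gamma m.$$
Thus a $\lambda$-fixed point requires $\lambda\ge\min\{L,\,2m/(L+3)\}$. Choosing $L=\lfloor\sqrt{2n}\rfloor$ proves claim 2.

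For claim 1 choose $L=\lfloor2\sqrt n\rfloor-3$, so that $L^2<4m$. The objective $f=2\alpha\beta+2m(L-\gamma)$ equals $2mL$ when $\gamma=0$ and is smaller otherwise. Every maximizer therefore requires $\lambda\ge L$. □

The proof suggests accepting only about $\sqrt n$ rows of each Hungarian proposal. This gives *Truncated Gradient Assignment (TGA)*, shown in Alg. 1.

**Algorithm 1.** Truncated Gradient Assignment (TGA)

```
Initial: any permutation x;  l = ceil(sqrt(n))
repeat
    c = Mx;  y = H_d(c + 4*l*x);
    if d(x,y) < l then return y;
    list the changed rows cycle by cycle, so that y(i_t) = x(i_{t+1});
    cut the list into consecutive blocks with sizes in [l, 2l);
    pick the block with the largest mean of c[i,y(i)] - c[i,x(i)];
    set z = y on that block and z = x elsewhere;
    for each cycle met only in a proper stretch i_t, ..., i_u:
        z(i_u) = x(i_t);
    x = z;
```

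**Theorem 2.** *For symmetric $M$ and any start, TGA returns a $6\lceil\sqrt n\rceil$-fixed permutation within $n/2+1$ Hungarian calls. All iterates are permutations and $f$ never decreases. The algorithm reads $O(n^{7/2})$ of the $n^4$ entries of $M$.*

*Proof:* Write $\ell=\lceil\sqrt n\rceil$. By Lemma 1(1), the chosen block, of size $b$, has total gain at least $4\ell b$. It meets at most two cycles partially. Closing these stretches produces a permutation and loses at most $2n\le2\ell^2$. By Lemma 1(3),
$$f(z)-f(x)\ge2(4\ell b-2\ell^2-b^2)\ge2\ell^2\ge2n.$$
Since $0\le f\le n^2$, there are at most $n/2$ such steps.

At the last call, $y$ is $4\ell$-optimal for $Mx$ and $\|My-Mx\|_\infty<\ell$. So $y$ is $6\ell$-fixed, and Lemma 1 also gives $f(y)\ge f(x)$. The first product $Mx$ reads $n^3$ entries, and each update reads $O(\ell n^2)$. □

The order $\sqrt n$ persists for ordinary weighted graphs.

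**Corollary 1.** *Over affinities $M_{ia;jb}=A_{ij}B_{ab}$ with symmetric $A,B\in[0,1]^{n\times n}$, the least shift guaranteeing a fixed point is $\Theta(\sqrt n)$. This remains true when $1-B_{ab}$ is a metric, as in the Koopmans–Beckmann location problem.*

We next relate the continuous domain to the discrete one. In [1] this link rests on two gap assumptions. For fixed points we can remove both, together with symmetry.

Put $\Lambda=n^{3/4}(\log n)^{1/4}$, and call $X\in\mathcal D$ a *soft fixed point* if $\mathrm{gap}_{MX}(X)\le\Lambda^2$. Kakutani's theorem always provides one with gap zero. Entropy on $\mathcal D$ ranges over $[0,n\log n]$, so every fixed point of graduated assignment [2] at inverse temperature at least $\sqrt{\log n/n}$ also qualifies.

**Theorem 3.** *For any $M\in[0,1]^{N\times N}$ and any soft fixed point $X$, there is a $C\Lambda$-fixed permutation $x$ with $\|M(x-X)\|_\infty\le C\Lambda$. For large $n$, the statement fails if both bounds are replaced by $\kappa\Lambda$, even for symmetric $M$ and gap zero.*

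Without symmetry, mere existence already costs more than $\sqrt n$. Call $M$ *monotone* if $(X-Y)^TM(X-Y)\le0$ on $\mathcal D$. This includes zero-sum interactions.

**Theorem 4.** *Every monotone $M$ has a $C(n^2\log n)^{1/3}$-fixed permutation. For large $n$, some monotone $M$ has no $\kappa n^{2/3}$-fixed permutation.*

Finally, the scores need not be linear.

**Theorem 5.** *Let $F:\mathcal P\to[0,n]^N$ satisfy $\|F(x)-F(y)\|_\infty\le d(x,y)$. Then some $x\in\mathcal P$ is $Cn^{5/6}(\log n)^{1/6}$-optimal for $F(x)$.*

After division by $n$, this concerns a market with $n$ distinct goods and utilities in $[0,1]$, where reassigning $k$ agents changes any utility by at most $k/n$. Some prices then clear the market exactly and leave *every* agent within $O((\log n/n)^{1/6})$ of a best choice.

Corollary 1 and Theorems 3–5 are proved in the appendix.

## 3 Related Work

Gold and Rangarajan [2] introduced graduated assignment, and Rangarajan, Yuille and Mjolsness [3] proved its convergence under positive definiteness. Tian et al. [1] is the closest work. It introduces the increasing shift but gives no sublinear bound on it. The line search of Leordeanu et al. [4] prevents oscillation, although its limit may be fractional. Recent convergence results for the entropic problem [5, 6] also concern continuous iterates. On the economic side, Koopmans and Beckmann [7] showed that prices may sustain no assignment when plants interact. Azrieli and Shmaya [8] obtained approximate pure equilibria in Lipschitz games by independent sampling, which one-to-one constraints rule out.

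Several of our tools are borrowed. Condition (3) is Bertsekas's $\varepsilon$-complementary slackness [9]. Replacing long alternating cycles by short augmentations is standard in weighted matching [10]. Lemma 2 is a localized version of the rounding of Arora, Frieze and Kaplan [11], and related cycle cutting appears in [12, 13]. The sign matrix in Theorem 4 follows the idea of a lower bound in [8]. Theorem 5 uses maximum-entropy distributions on matchings, as studied by Kahn and Kayll [14]. It also uses the correlation inequality of Heilmann and Lieb [15] and a two-step estimate in the style of Bayati et al. [16]. We prove the versions we need.

## 4 Examples and Discussion

**An Instance Separating CGA from TGA:** Let $n$ be even, and give cell $(i,a)$ the parity of $i+a$. Put affinity 1 between cells of different parity, $1/n$ between even cells, and 0 between odd cells.

From the flat start, CGA reaches an all-even permutation. While $\lambda<n-1$, each Hungarian step exchanges all-even and all-odd permutations, so CGA cannot converge. Unless $\lambda$ hits a tie at $n-1$ or $n$, it only ever sees the objective values $n$ and $0$.

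Now let a $\lambda$-fixed permutation have $e$ even cells. Each kind of cell occurs equally often in even and odd rows. Swapping two cells of the same kind in rows of opposite parity changes the kind of both, which gives $|2e-n|\le\lambda+1$. Hence TGA achieves $f\ge2e(n-e)=n^2/2-O(n)$, while the optimum is at most $n^2/2+n$.

**Random Affinities:** Let the entries of a symmetric $M$ be otherwise independent and uniform on $[0,1]$. Call $f-n^2/2$ the *excess*. By Hoeffding's inequality, with high probability almost all permutations are $C\sqrt{n\log n}$-fixed, although their typical excess is only $O(n)$. In contrast, with high probability every $O(\sqrt n)$-fixed point has a fraction at least $1/\sqrt2-o(1)$ of the optimal excess.

To see this, put $u=\sqrt{n\log n/6}$. A uniform variable is sub-Gaussian with variance proxy $1/12$, so a union bound limits the optimal excess to $\sqrt2\,nu$.

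For fixed $x$ and small $\varepsilon>0$, the scores of cells outside $x$ are independent. By moderate deviations, each exceeds $n/2+(1-\varepsilon)u$ with probability at least $n^{-1+\varepsilon}$. A union bound over $n!\,4^n$ choices shows that, for every $x$, every $\lceil\varepsilon n\rceil\times\lceil\varepsilon n\rceil$ rectangle contains such a cell. A maximal matching of these cells therefore misses at most $\varepsilon n$ rows.

By Hoeffding's inequality and a union bound, its completion falls short of its mean by $O(\sqrt\varepsilon\,nu)$, uniformly. Then (3) gives excess at least $(1-O(\sqrt\varepsilon))nu-\lambda n$. The ratio $1/\sqrt2$ also occurs for alternating maximization in the random submatrix problem [17].

**Conclusion:** For symmetric affinities, discrete convergence costs a shift of order $\sqrt n$ in the worst case, and TGA achieves that order. Fixed points need not be global optima. For general nonsymmetric $M$, the exponent needed for existence remains open between $2/3$ and $3/4$, and we do not claim that Theorem 5 is sharp.

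## Appendix: Proof Details of Theorems 3–5 and Corollary 1

We first prove a rounding lemma, then the upper bounds, and finally the lower bounds. We may assume that $n$ is large, since every permutation is $n$-optimal for scores in $[0,n]$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $c\in[0,R]^N$ and $m,s\ge1$, and let $X\in\mathcal D$ be within distance $m$ of some $p\in\mathcal P$. Then some $q\in\mathcal P$ satisfies*
$$\mathrm{gap}_c(q)\le C_0\big(\mathrm{gap}_c(X)+Rm/s\big),\qquad \|M(q-X)\|_\infty\le C_0\big(\sqrt{ms\log n}+m/s\big).$$

*Proof:* By Birkhoff's theorem, $X$ is within distance $1/s$ of an average $X^J$ of $2^J$ permutations. For $j=J,\dots,1$ we merge the current $2^j$ permutations in pairs, and call the new average $X^{j-1}$. Put $q=X^0$, $m_j=d(p,X^j)$ and $s_j=\lceil s2^{j/2}\rceil$.

To merge $x$ and $y$, treat each alternating cycle with fewer than $2s_j$ rows as one block. Cut the other cycles into arcs with sizes in $[s_j,2s_j)$. Each block follows $x$ or $y$ according to an independent fair coin. Then correct each maximal proper run that follows $y$, by giving its last row the $x$-column of its first. This yields a permutation after at most $d(x,y)/s_j$ corrections.

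The distances within the pairs sum to at most $2^jm_j$. The corrections therefore move the average by a distance $e_j\le2m_j/s_j$. The coin of a block of size $b$ changes each entry of $MX^j$ by a symmetric amount of size at most $2^{-j}b$. The squares of these bounds sum to at most $v_j=2^{1-j}s_jm_j$.

The coins are unbiased and $d(p,\cdot)$ is affine, so $\mathbb Em_{j-1}\le(1+2/s_j)\mathbb Em_j$. Hence $\mathbb Em_j\le Cm$ for all $j$, and
$$\mathbb E\sum_je_j\le Cm/s,\qquad \mathbb E\sum_jv_j\le Cms.$$
The function $\mathrm{gap}_c$ is affine, nonnegative and $R$-Lipschitz for $d$. Thus $\mathbb E\,\mathrm{gap}_c(q)\le\mathrm{gap}_c(X)+CRm/s$. By Markov's inequality, with probability at least $1/2$ all three quantities are at most six times their bounds.

Let $S$ be the total contribution of the coins to one entry of $M(q-X)$. Each $v_j$ is known before its coins are tossed, so the Azuma supermartingale gives
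$$\Pr\Big(|S|\ge t,\ \sum_jv_j\le v\Big)\le2e^{-t^2/2v}.$$
A union bound over the $n^2$ entries finishes the proof. □

*Proof of the upper bound in Theorem 3:* Apply Lemma 2 with $c=MX$, $R=m=n$ and $s=\sqrt{n/\log n}$. It gives $q$ with $\mathrm{gap}_c(q)\le C\Lambda^2$ and $\|Mq-c\|_\infty\le C\Lambda$. By Lemma 1(1), $x=H_d(c+\Lambda q)$ is $\Lambda$-optimal for $c$, and $d(x,q)\le C\Lambda$. Now use (2) and Lemma 1(2). □

For monotone $M$ we can instead re-solve after rounding, because the new solution stays close.

*Proof of the upper bound in Theorem 4:* Put $m_j=2^{-j}n$ and $\eta_j=C_0(16nm_j\log n)^{1/3}$. We construct permutations $q_j$ and vectors $b_j=\sum_{i<j}3\eta_iq_i$. The $\eta_j$ decrease geometrically, so
$$\|b_j\|_\infty\le C(n^2\log n)^{1/3}\le n.$$
By Kakutani's theorem, choose $X_j\in\mathcal D$ that maximizes $c_j^TY$ over $Y\in\mathcal D$, where $c_j=MX_j+b_j$. We claim that $X_j$ is within $m_j$ of a permutation. This is trivial for $j=0$.

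While $m_j\ge n^{2/3}$, apply Lemma 2 with $R=2n$ and $s=\eta_j^2/(4C_0^2m_j\log n)\ge1$. Since $m_j/s=m_j\eta_j/(4C_0n)$, we obtain $q_j$ with
$$\|M(q_j-X_j)\|_\infty\le\eta_j,\qquad \mathrm{gap}_{c_j}(q_j)\le m_j\eta_j/2.$$
Put $v=X_{j+1}-q_j$ and $\delta=d(q_j,X_{j+1})$. Optimality of $X_{j+1}$ and monotonicity give
$$0\le v^Tc_{j+1}=v^TMv+v^TM(q_j-X_j)+v^Tc_j-3\eta_j\delta\le\frac{m_j\eta_j}2-\eta_j\delta.$$
So $\delta\le m_{j+1}$, as claimed.

Stop when $m_j<n^{2/3}$. By averaging, some permutation $x$ in a Birkhoff decomposition of $X_j$ has $d(x,X_j)\le2n^{2/3}$. This $x$ is exactly optimal for $c_j$, and $\|Mx-c_j\|_\infty\le2n^{2/3}+\|b_j\|_\infty$. Apply Lemma 1(2). □

Lemma 2 controls only linear scores. For Theorem 5 we need a random matching under which every Lipschitz function concentrates.

**Lemma 3.** *Let $z$ be a random partial matching of $K_{n,n}$ with probability proportional to $\prod_{e\in z}w_e$, where $w_e>0$. Suppose every vertex is unmatched with probability $1/s$. If $\varphi$ is 1-Lipschitz in the number of differing rows, then*
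$$\Pr\big(|\varphi(z)-\mathbb E\varphi(z)|\ge t\big)\le2\exp\big(-\kappa t^2/(ns^2)\big).$$

*Proof:* Write $\mu_G$ for the law with the same weights on an induced subgraph $G$. Couple $z\sim\mu_G$ with $z'\sim\mu_{G-v}$ as follows. If $v$ is unmatched in $z$, take $z'=z$. If $v$ is matched to $u$, the rest of $z$ has law $\mu_{G-v-u}$, and we couple it recursively with $\mu_{G-v}$. The two matchings then differ along one alternating path from $v$.

Every vertex of this path on the side opposite to $v$ is matched in $z$. So deleting $v$, which amounts to conditioning on its being unmatched, makes an opposite vertex at least as likely to be unmatched. In the full graph this gives
$$\Pr(uv\in z)=w_{uv}\Pr(u,v\text{ both unmatched})\ge w_{uv}/s^2.$$
Therefore $\sum_uw_{uv}\le s^2$ for every $v$.

In any $G$, let $p_u$ be the probability that $u$ is unmatched under $\mu_{G-v}$, and put $r=\sum_uw_{uv}p_u$. Under $\mu_G$, the vertex $v$ is unmatched with probability $1/(1+r)$ and matched to $u$ with probability $w_{uv}p_u/(1+r)$. By Cauchy–Schwarz, the path stops after at most one edge with probability
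$$\frac{1+\sum_uw_{uv}p_u^2}{1+r}\ge\frac{1+r^2/s^2}{1+r}\ge\frac1{1+s}.$$
The last step follows by treating $r\le s$ and $r\ge s$ separately. This bound applies at every stage of the recursion, so the expected length of the path is at most $2(1+s)$.

Now reveal the rows one at a time. Two outcomes for a row leave graphs that are each obtained from a common graph by deleting at most one column. Their laws can thus be coupled at expected distance $O(s)$. The Doob martingale of $\varphi$ has increments $O(s)$, and Azuma's inequality applies. □

*Proof of Theorem 5:* Extend $F$ to partial matchings by
$$F_e(z)=\min\Big\{n,\ \min_{x\in\mathcal P}\big[F_e(x)+d(x,z)\big]\Big\},$$
where $d$ now counts differing rows. Each entry remains 1-Lipschitz. Put $s=(n/\log n)^{1/3}$ and $\lambda=n/\sqrt s=s\sqrt{n\log n}$.

Let $Q$ be the compact convex set of laws under which every vertex is unmatched with probability $1/s$. Map $\mu\in Q$ to the maximizer over $\nu\in Q$ of
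$$(\mathbb E_\mu F)^T\,\mathbb E_\nu z+\mathrm{Ent}(\nu),$$
where $\mathrm{Ent}$ is Shannon entropy. Strict concavity makes this map single-valued and continuous. By Brouwer's theorem it has a fixed point $\mu$. Put $c=\mathbb E_\mu F$.

The set $Q$ contains a law of full support: mix the uniform law with a perfect matching and the empty matching. Hence the entropy-regularized maximizer $\mu$ has full support, and Lagrange multipliers give it the product form of Lemma 3.

Compare $\mu$ with the law that takes $H_d(c)$ with probability $1-1/s$ and is otherwise empty. This shows that the nonnegative deficit $c^TH_d(c)-c^Tz$ has mean at most $n^2/s+n\log(n+1)\le2\lambda^2$. The expected number of unmatched rows is $n/s\le\lambda$.

By Markov's inequality, Lemma 3 and a union bound, some $z$ has deficit at most $C\lambda^2$, at most $C\lambda$ unmatched rows, and $\|F(z)-c\|_\infty\le C\lambda$. Complete $z$ to a permutation $q$, which cannot increase the deficit, and let $x=H_d(c+\lambda q)$.

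By Lemma 1(1), $x$ is $\lambda$-optimal for $c$ and $d(x,z)\le C\lambda$. So $\|F(x)-c\|_\infty\le C\lambda$, and Lemma 1(2) concludes. □

We turn to the lower bounds. The first forces every break in a ring to use a long detour.

*Proof of the lower bound in Theorem 3:* Let $\lambda=\varepsilon\Lambda$ with $\varepsilon$ a small constant. Put $t=\lfloor n/(40\lambda)\rfloor$ and $k=\lceil3200\lambda^2/n\rceil$.

Form $\lfloor n/(2t)\rfloor$ chains, each with rows $r_1,\dots,r_t$ and columns $a_1,\dots,a_t$. The remaining $L\ge n/2$ rows and columns form a ring. The *good* cells are:

- the left and right cells of the ring;
- the cells $(r_j,a_j)$ and $(r_j,a_{j+1})$ of each chain;
- all cells in a column $a_1$ or a row $r_t$.

Let $h$ be their indicator, and call all other cells *bad*. Let $X$ equal $1/2$ on left and right cells, 1 on the cells $(r_j,a_j)$, and 0 elsewhere.

Fix $k$ disjoint arcs of $b=\lfloor L/k\rfloor$ ring rows. A *random test* gives each arc an independent sign. It equals that sign on the arc's left cells, the opposite sign on its right cells, and 0 elsewhere.

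Fix a pattern of left, right and stray rows with at least $k/2$ pure arcs. By symmetry and the binomial tail lower bound, a random test $w$ satisfies
$$|w^Tx|\ge\kappa b\sqrt{k\log n} \tag{4}$$
with probability at least $n^{-1/2}$. There are at most $3^n$ patterns. We can therefore fix $\lfloor n^2/5\rfloor$ tests so that every such pattern satisfies (4) for one of them. Add one more test, the indicator of the cells outside the support of $X$.

Store the tests as rows of an $N\times N$ matrix $W$, indexed by distinct bad cells, and let the other rows be zero. Define
$$M_{ee'}=(2+h_e+h_{e'}+W_{ee'}+W_{e'e})/6.$$
Since $WX=W^TX=0$, the vector $MX$ equals $nh/6$ plus a constant. Thus $X$ has gap zero.

Suppose $x$ is $\lambda$-fixed, satisfies $\|M(x-X)\|_\infty\le\lambda$, and uses $\beta$ bad cells. Then
$$6M(x-X)=-\beta\mathbf 1+Wx+W^Tx.$$
Evaluating at a cell $(r_j,a_j)$ gives $\beta\le6\lambda$. Since $\|W^Tx\|_\infty\le\beta$, every test has $|w^Tx|\le18\lambda$. In particular, at most $18\lambda$ rows leave the support of $X$, so some chain is untouched.

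If $x$ used a bad cell $(i,a)$, we could reroute through that chain by $i\to a_1$, $r_j\to a_{j+1}$ and $r_t\to a$. Under $MX$ this gains $n/6>3\lambda(t+1)$. But $x$ is $3\lambda$-optimal for $MX$ by Lemma 1(2). So $x$ uses only good cells.

The $\gamma$ stray ring rows therefore occupy columns $a_1$. For each $j<t$, at least $\gamma$ chain rows of index at most $j$ must then leave the chain columns of index at most $j$. They can do so only through cells $(r_j,a_{j+1})$. Hence $\gamma(t-1)\le18\lambda$, which gives $\gamma\le k/4$.

By (R), at least $k/2$ arcs are pure. Now (4) yields $18\lambda\ge\kappa\Lambda^2/\lambda$, which is false for small $\varepsilon$. □

*Proof of the lower bound in Theorem 4:* We first show that, for an absolute $\theta\in(0,1)$ and all large $k$, some $G\in\{\pm1\}^{k\times k}$ satisfies
$$\|G\tau\|_1\ge\kappa k^{3/2} \tag{5}$$
whenever $\tau\in[-1,1]^k$ has all but $\theta k$ entries equal to $\pm1$.

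Choose $G$ at random. For a sign vector $\tau$ and small $\kappa$, each entry of $G\tau$ independently has modulus below $4\kappa\sqrt k$ with probability at most $1/25$. The probability that this happens for half the entries, for some sign vector, is at most $4^k5^{-k}$. Also $\|G\|_{\mathrm{op}}\le C\sqrt k$ with high probability. Altering $\theta k$ entries of $\tau$ then changes $\|G\tau\|_1$ by at most $C\sqrt\theta\,k^{3/2}$, which proves (5).

Let $\lambda=\varepsilon n^{2/3}$ and $k=\lceil6\lambda/\theta\rceil$. Take a ring of length $n$ with $2k$ disjoint arcs of size $b=\lfloor n/(2k)\rfloor$. Let $h$ indicate the left and right cells. Let $Sx$ list, for each arc, the number of left rows minus the number of right rows. Define
$$K=\begin{pmatrix}0&G\\-G^T&0\end{pmatrix},\qquad M=\tfrac13\big(\mathbf 1\mathbf 1^T+h\mathbf 1^T+S^TKS\big).$$
The entries of $M$ lie in $[0,1]$, and $M$ is monotone because $K$ is antisymmetric.

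Suppose $x$ is $\lambda$-fixed with $\gamma$ stray rows, and put $g=KSx$. Then $x$ is $3\lambda$-optimal for $c=nh+S^Tg$. Since $g^TSx=0$, we have $c^Tx=n(n-\gamma)$. The all-left and all-right permutations have mean score $n^2$, so $\gamma\le3\lambda$. By (R) and (5), $\|g\|_1\ge\kappa bk^{3/2}$.

Build $y$ as follows. On each arc where $g$ is negative, send the first $b-1$ rows right and the last row to the arc's first column. Send all other rows left. Then $c^Ty\ge n(n-2k)+(b-1)\|g\|_1$, and $3\lambda$-optimality gives
$$\kappa b(b-1)k^{3/2}\le(3\lambda+2k)n\le3kn.$$
Hence $k^{3/2}\ge\kappa n$, which is false for small $\varepsilon$. □

*Proof of Corollary 1:* Theorem 1 gives the upper bound. For the lower bound we may use weights in $[-1,1]$. Indeed, adding constants to $A$ and $B$ changes $Mx$ only by row and column terms, and positive rescaling only rescales the shift. Changing the diagonals alters each score by $O(1)$. In particular, we can afterwards arrange that $1-B_{ab}$ vanishes on the diagonal and lies in $[1/2,1]$ elsewhere, which makes it a metric.

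Choose an odd $q=\Theta(\log n)$ with a large implied constant. Choose $t$ so that $L=n-qt$ is even and lies in $[\sqrt n,\sqrt n+2q]$. Random choice gives vectors $h_a\in\{\pm1\}^q$, for $a\in\mathbb Z_L$, with $|h_a^Th_b|\le q/10$ whenever $a\ne b$.

Each graph has $L$ ring nodes and $q$ classes of $t$ *anchors*. Put $s_r=\frac12+\frac r{2q}$ and $\eta=1/100$. The weights are:

| Endpoints | Weight in $A$ | Weight in $B$ |
|---|---|---|
| anchors of classes $r,r'$ | $s_rs_{r'}$ | $s_rs_{r'}$ |
| ring node $i$, anchor of class $r$ | $\eta\,(h_i(r)+h_{i+1}(r))/2$ | $\eta\,h_i(r)$ |
| ring nodes $i,j$ | $(-1)^{i+j}$ | $-(-1)^{i+j}$ |

Let $x$ be $\lambda$-fixed with $\lambda\le L$. A cell joining anchors of classes $r,r'$ has score $Zs_rs_{r'}+O(L)$, where $Z\ge(n-2L)/4$ depends only on $x$. Every other cell has score of modulus at most $\eta n+O(L)$.

If a ring row used an anchor column, some anchor row would use a ring column. Swapping them would gain at least $n/16-3\eta n-O(L)>2\lambda$. So anchors are matched to anchors. Undoing an inversion between classes would gain at least $Z/(4q^2)-O(L)>2\lambda$. So every class is matched to itself.

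The score of a ring cell $(i,a)$ is now exactly
$$\tfrac12\eta^2t\,(h_i+h_{i+1})^Th_a-(-1)^{i+a}\sigma,\qquad \sigma=\sum_{j\in\mathbb Z_L}(-1)^{j+x(j)}.$$
The first term is equal on a row's left and right cells, and is smaller by at least $\eta^2n/4$ on its other ring cells.

With no stray row, reversing the ring gains $2L>\lambda$ per row. With a stray row, the moves to the two pure rings have total gain at least $\eta^2n/2+2\sigma^2$ and total distance at most $2L$. Therefore $\lambda\ge\eta^2n/(4L)\ge\kappa\sqrt n$. □
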